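\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\bfu{{\bf u}}
\def\bff{{\bf f}}
\def\bfg{{\bf g}}
\def\bfz{{\bf z}}
\def\bfftil{\widetilde{\bf f}}
\def\calA{\mathcal A}
\def\calAt{{\mathbb A}}
\def\calI{\mathcal I}
\def\calP{\mathcal P}
\def\calR{\mathcal R}

\title[A short proof of the BURA error estimate]
{A Short Proof of the Error Estimate for BURA Solvers of Systems with
Fractional Powers of SPD Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
In this paper we revisit the method of Harizanov, Lazarov, Marinov, Margenov
and Vutov for the system $\calA^\alpha\bfu=\bff$, where $0<\alpha<1$ and
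$\calA$ is a symmetric matrix with spectrum in $(0,1]$. The method uses the
best uniform rational approximation (BURA) of degree $k$ to $t^{\beta-\alpha}$
on $[0,1]$, with an integer $\beta\ge1$. Its error estimate, of order
$e^{-2\pi\sqrt{(\beta-\alpha)k}}$, was derived from a deep theorem of Stahl.
We give a short self-contained proof of the same estimate for all such
$\alpha$ and $\beta$. It consists of the Ritz minimum principle and one
application of the maximum modulus principle on a rectangle. As in the
original statement, the constant factor depends only on $\alpha$ and $\beta$
and is not optimized.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Discretization of a fractional power of a self-adjoint elliptic operator leads
to a linear system whose matrix is a fractional power of a symmetric positive
definite (SPD) matrix. In \cite{HLMMV} this power is replaced by a rational
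function, so that only a few shifted systems have to be solved. The main
theoretical result there, \cite[Lemma~2.3]{HLMMV} (called Theorem~2.3 in its
introduction), bounds the error in terms of the degree $k$. For second order
problems with mesh-size $h$ it shows that $k=O(|\ln h|^2)$ is enough, and the
exponent in the bound determines the coefficient of $|\ln h|^2$.

The matrix part of that result is the spectral theorem. All the difficulty lies
in the scalar statement that, for $s>0$, the function $t^s$ can be approximated
on $[0,1]$ by rational functions of degree $k$ with error
\begin{equation}\label{eq:rate}
O\big(e^{-2\pi\sqrt{sk}}\big).
\end{equation}
Rates $e^{-c\sqrt k}$ with a smaller $c$ follow from standard quadratures. The
hard part is to reach the exponent in \eqref{eq:rate} without losing even a
power of $k$. Our goal is to do this with a short and complete argument.

\subsection{The algebraic problem}

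Let $0<\alpha<1$ and let $\calAt\in\R^{N\times N}$ be an SPD matrix with
spectrum in $(0,\Lambda]$. Given $\bfftil\in\R^N$, we seek $\bfu$ such that
\begin{equation}\label{eq:system}
\calAt^\alpha\bfu=\bfftil, \quad\mbox{that is,}\quad
\calA^\alpha\bfu=\bff \quad\mbox{with}\quad
\calA=\calAt/\Lambda,\quad \bff=\bfftil/\Lambda^\alpha .
\end{equation}
Functions of $\calAt$ are defined by its spectral decomposition, and errors
are measured in the norms
$\|\bfu\|_{\calAt^\gamma}=(\bfu^T\calAt^\gamma\bfu)^{1/2}$, $\gamma\in\R$.

\subsection{Overview of existing proofs}

Root-exponential convergence was discovered by Newman \cite{Newman}. Ganelius
\cite{Ganelius79} and Vyacheslavov \cite{Vyacheslavov} proved \eqref{eq:rate}
for rational $s$, together with a lower bound of the same order for every
non-integer $s>0$. For general $s$ we know of three approaches.

\begin{itemize}
\item[{\bf A1}]
Stahl \cite{Stahl} proved that the best error is asymptotically equal to
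$4^{1+s}|\sin\pi s|\,e^{-2\pi\sqrt{sk}}$. This is the result quoted in
\cite{HLMMV}. His 66-page paper studies the best approximant itself, through a
chain of nonlinear transformations of the error and a comparison with a
special potential.

\item[{\bf A2}]
One may apply the trapezoidal rule, after a change of variable, to an integral
representation of $t^s$, and replace the terms with distant poles by a
polynomial. Herremans, Huybrechs and Trefethen \cite{HHT} conjectured that
such ``lightning plus polynomial'' approximants attain \eqref{eq:rate}. Xiang,
Yang and Wu \cite{XYW} proved this for $0<s<1$; see \cite{XXYZ} for further
developments. Truncation, polynomial approximation and quadrature errors are
estimated separately, the last one by Poisson summation and lengthy estimates
of Fourier integrals.

\item[{\bf A3}]
One may regard $t^{-\alpha}$ as a Markov function and bound the error by a
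Blaschke product. This plan goes back to Ganelius \cite{Ganelius82} and Braess
\cite{Braess}, and for power singularities to Andersson \cite{Andersson} and
Pekarskii \cite{Pekarskii}. A convenient bound is that of Beckermann, Bisch
and Luce \cite[Theorem~2.1]{BBL}. It rests on multipoint Pad\'e approximants,
their integral error formula, and an extremal property of orthogonal
polynomials with varying weights. To reach \eqref{eq:rate} one also needs
Ganelius's inequality for weighted Blaschke products \cite{Ganelius76}, see
\cite[Lemma~1]{JH} for $s<1$ and \cite[Theorem~4.2]{TOS} for all $s>0$. The
usual route to this inequality is to discretize a potential with a logarithmic
singularity, keeping the total discretization error bounded independently of
the degree.
\end{itemize}

\subsection{Our approach and contributions}

We follow the plan of A3 and simplify both of its steps. The inequalities
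themselves are known, and our contribution is their proof.

First, we define the approximant as the Ritz energy of the scalar equation
$(t+x)v(x)=1$ on a space of dimension $n$. It is rational in $t$ by Cramer's
rule, and its error is a minimum by construction. This gives the bound of
\cite[Theorem~2.1]{BBL} for double nodes without Pad\'e approximants or
orthogonal polynomials. The Ritz point of view is standard in model order
reduction. Our trial function comes from the classical Chebyshev--Markov
rational function, which is used for the same purpose in \cite{BBL}.

Second, we prove Ganelius's inequality, with nodes of the type he introduced,
by dividing the Blaschke product by $\cos(sw^2/\pi)$, where $w$ is a
logarithmic variable. The zeros cancel, and it remains to inspect the four
sides of a rectangle. No potential is computed and no sum is compared with an
integral. Division by a function with the same zeros is a classical device,
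but we have not seen it applied to this inequality.

In Section~\ref{sec:strategy} we state the theorem and reduce it to the scalar
estimate, which is proved in Section~\ref{sec:approx}.

\section{Proof strategy}\label{sec:strategy}

\subsection{Reduction to a scalar problem}

Let $\calP_m$ be the space of real polynomials of degree at most $m$, and let
$\calR(m,k)$ consist of the quotients $P/Q$ with $P\in\calP_m$ and
$0\ne Q\in\calP_k$. From now on $\beta\ge1$ is an integer.

\begin{definition}
The BURA $r^\beta_\alpha\in\calR(m,k)$ is the minimizer in
$$
E_\alpha(m,k;\beta):=\min_{r\in\calR(m,k)}\ \sup_{t\in[0,1]}
\big|t^{\beta-\alpha}-r(t)\big| .
$$
\end{definition}

The existence of a minimizer is classical, and we use no other property of it.
For any rational $r$ without poles in $[0,1]$, the approximate solution of
\eqref{eq:system} is
$$
\bfu_r:=r(\calA)\calA^{-\beta}\bff .
$$
The following reduction is that of \cite{HLMMV}; we include the proof.

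\begin{lemma}\label{l:spectral}
If $|t^{\beta-\alpha}-r(t)|\le\varepsilon$ on $[0,1]$, then for all
$\gamma\in\R$
$$
\|\bfu_r-\bfu\|_{\calAt^\gamma}\le
\varepsilon\,\Lambda^{\beta-\alpha}\|\bfftil\|_{\calAt^{\gamma-2\beta}} .
$$
\end{lemma}

\begin{proof}
With $\delta(t)=r(t)-t^{\beta-\alpha}$ we have
$$
\calAt^{\gamma/2}(\bfu_r-\bfu)
=\Lambda^{\beta-\alpha}\,\delta(\calA)\,\calAt^{\gamma/2-\beta}\,\bfftil .
$$
The matrix $\delta(\calA)$ is symmetric with eigenvalues in
$[-\varepsilon,\varepsilon]$. Now take Euclidean norms.
\end{proof}

\subsection{The error estimate}

The next theorem contains \cite[Lemma~2.3]{HLMMV}, where
\eqref{eq:main} is stated for sufficiently large $k$.

\begin{theorem}\label{th:main}
Let $0<\alpha<1$ and let $\beta\ge1$ be an integer. There is a constant
$C_{\alpha,\beta}$, depending only on $\alpha$ and $\beta$, such that
\begin{equation}\label{eq:scalar}
E_\alpha(k,k;\beta)\le C_{\alpha,\beta}\,e^{-2\pi\sqrt{(\beta-\alpha)k}}
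\qquad\mbox{for all } k\ge1 .
\end{equation}
Consequently, for $r=r^\beta_\alpha\in\calR(k,k)$, every SPD matrix $\calAt$
with spectrum in $(0,\Lambda]$, every $\bfftil$ and every $\gamma\in\R$,
\begin{equation}\label{eq:main}
\|\bfu_r-\bfu\|_{\calAt^\gamma}\le
C_{\alpha,\beta}\,\Lambda^{\beta-\alpha}\,e^{-2\pi\sqrt{(\beta-\alpha)k}}\,
\|\bfftil\|_{\calAt^{\gamma-2\beta}} .
\end{equation}
\end{theorem}

By Lemma~\ref{l:spectral}, only \eqref{eq:scalar} has to be proved.

\section{Rational approximation of $t^{\beta-\alpha}$}\label{sec:approx}

For $n\ge1$ positive nodes $a_1,\dots,a_n$, not necessarily distinct, let
$$
B(y)=\prod_{j=1}^n\frac{a_j-y}{a_j+y}.
$$
Each factor has modulus at most $1$ for $\operatorname{Re}y\ge0$ and modulus
$1$ for $\operatorname{Re}y=0$. Moreover, $B(-y)=1/B(y)$.

\subsection{The Ritz approximant}

\begin{lemma}\label{l:ritz}
For $0<\alpha<1$ and any positive nodes there is $\rho\in\calR(n-1,n)$,
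without poles in $[0,\infty)$, such that
$$
0\le t^{-\alpha}-\rho(t)\le 4\,t^{-\alpha}B(\sqrt t)^2,\qquad t>0 .
$$
\end{lemma}

\begin{proof}
Let $d\mu=c\,x^{-\alpha}dx$ on $(0,\infty)$, with $c>0$ chosen so that
$\int d\mu/(1+x)=1$. The substitution $x\mapsto tx$ gives
$\int d\mu/(t+x)=t^{-\alpha}$.

Put $Q(x)=\prod_{j}(x+a_j^2)$ and $V=\{P/Q: P\in\calP_{n-1}\}$. For a basis
$v_1,\dots,v_n$ of $V$ define
$$
M_{ij}=\int v_iv_j\,d\mu,\qquad K_{ij}=\int x\,v_iv_j\,d\mu,\qquad
g_i=\int v_i\,d\mu .
$$
The integrals converge since $v_i(x)=O(1/(1+x))$, and $M$, $K$ are SPD. By
Cramer's rule,
\begin{equation}\label{eq:rho}
\rho(t):=\bfg^T(K+tM)^{-1}\bfg
\end{equation}
belongs to $\calR(n-1,n)$ and has no poles in $[0,\infty)$. For $t>0$ it is the
maximum of $2\bfg^T\bfz-\bfz^T(K+tM)\bfz$ over $\bfz\in\R^n$, that is, of
$\int(2v-(t+x)v^2)\,d\mu$ over $v\in V$. Hence
\begin{equation}\label{eq:min}
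t^{-\alpha}-\rho(t)=\min_{v\in V}\int\big(1-(t+x)v(x)\big)^2\frac{d\mu}{t+x}
\ \ge0 .
\end{equation}

To choose a trial function, note that
$$
B(y)+B(-y)=\frac{\prod_j(a_j-y)^2+\prod_j(a_j+y)^2}{Q(-y^2)}
$$
has an even numerator of degree $2n$. So it equals $R(-y^2)$, where $R=P/Q$
with $P\in\calP_n$. Let $t\ne a_j^2$ for all $j$. Taking $y=i\sqrt x$ and
$y=\sqrt t$, respectively, we get
$$
|R(x)|\le2\quad(x\ge0),\qquad
|R(-t)|=|B(\sqrt t)|+\frac1{|B(\sqrt t)|}\ge\frac1{|B(\sqrt t)|}.
$$
The function $1-R(x)/R(-t)$ vanishes at $x=-t$, so it equals $(t+x)v(x)$ for
some $v\in V$. For this $v$ the square in \eqref{eq:min} is
$R(x)^2/R(-t)^2\le4B(\sqrt t)^2$, which gives the upper bound. It extends to
$t=a_j^2$ by continuity.
\end{proof}

\subsection{The choice of nodes}

\begin{lemma}[Ganelius's inequality]\label{l:nodes}
For every $s>0$ there is a constant $C_s$ such that, for each $n\ge1$, one can
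choose $a_1,\dots,a_n\in(0,1]$ with
$$
y^s|B(y)|\le C_s\,e^{-\pi\sqrt{sn}},\qquad 0\le y\le1 .
$$
\end{lemma}

\begin{proof}
Write $L_\nu=\pi\sqrt{\nu/s}$ for $\nu\ge0$, and fix an integer $J=J(s)$ with
$L_J\ge\max\{1,1/s\}$. Put $q=\lceil\pi\sqrt{sn}\,\rceil$ and $p=n-q$. Since
$y^s|B(y)|\le1$ for any nodes, finitely many $n$ can be absorbed into $C_s$.
So we may assume that $p>J$. Choose
$$
a_j=e^{L_{j-1/2}-L_p}\quad(1\le j\le p),\qquad a_{p+1}=\dots=a_n=1,
$$
and consider
$$
H(w)=\frac{e^{sw}\,B(e^{w-L_p})}{\cos(sw^2/\pi)}
\quad\mbox{on}\quad
D=\Big\{w=\sigma+i\theta:\ L_J\le\sigma\le L_p,\ |\theta|\le\frac\pi2\Big\}.
$$
On $D$ we have $\operatorname{Re}e^{w-L_p}\ge0$, so $|B(e^{w-L_p})|\le1$. The
zeros of the denominator in $D$ are the points $L_{j-1/2}$, $J<j\le p$. They are
simple and the numerator vanishes at each of them. Thus $H$ is holomorphic in
a neighborhood of $D$.

Write $sw^2/\pi=\xi+i\eta$, so that $\xi=s(\sigma^2-\theta^2)/\pi$ and
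$\eta=2s\sigma\theta/\pi$. Then $|\sin\xi|\le|\eta|$ on $\partial D$. Indeed, on
the horizontal sides $|\eta|=s\sigma\ge1$. On the vertical sides
$s\sigma^2/\pi$ is a multiple of $\pi$ and $|\theta|\le2\sigma$, so
$|\sin\xi|\le s\theta^2/\pi\le|\eta|$. Since
$\cosh\eta\ge1+\eta^2/2\ge\sqrt2\,|\eta|$, it follows that on $\partial D$
$$
|\cos(\xi+i\eta)|^2=\cosh^2\eta-\sin^2\xi\ge\tfrac12\cosh^2\eta
\ge\tfrac18e^{2|\eta|}.
$$
With $\tau=2|\theta|/\pi\in[0,1]$ this gives
\begin{equation}\label{eq:boundary}
|H(w)|\le3\,e^{s\sigma(1-\tau)}\,|B(e^{w-L_p})|,\qquad w\in\partial D .
\end{equation}

This bound is at most $3$ on the horizontal sides, where $\tau=1$, and at most
$3e^{sL_J}$ on the side $\sigma=L_J$. On the side $\sigma=L_p$ it is again at
most $3$, because the $q\ge sL_p$ nodes equal to $1$ and the convexity of the
tangent give
$$
|B(e^{i\theta})|\le\Big|\frac{1-e^{i\theta}}{1+e^{i\theta}}\Big|^q
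=\tan^q\frac{\pi\tau}4\le\tau^q\le e^{-q(1-\tau)}\le e^{-sL_p(1-\tau)} .
$$
By the maximum modulus principle, $|H|\le3e^{sL_J}$ on $D$. For real $w$ the
cosine has modulus at most $1$, so with $y=e^{w-L_p}$ we obtain
$$
y^s|B(y)|\le3\,e^{sL_J-sL_p}=3e^{sL_J}\,e^{-\pi\sqrt{sp}}
$$
for $e^{L_J-L_p}\le y\le1$. For smaller $y\ge0$ the same bound follows from
$|B(y)|\le1$. Finally, $\sqrt n-\sqrt p\le q/\sqrt n\le\pi\sqrt s+1$, so
replacing $p$ by $n$ costs a factor depending only on $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $s=\beta-\alpha$. The values $k<\beta$ are absorbed into the constant,
since $r=0$ has error $1$. For $k\ge\beta$ put $n=k-\beta+1$, take the nodes of
Lemma~\ref{l:nodes}, and let $\rho$ be given by Lemma~\ref{l:ritz}. Then
$t^\beta\rho(t)$ belongs to $\calR(k,n)\subset\calR(k,k)$, and for $0<t\le1$
$$
0\le t^{s}-t^\beta\rho(t)\le4\Big((\sqrt t)^{s}B(\sqrt t)\Big)^2
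\le4C_s^2\,e^{-2\pi\sqrt{sn}} .
$$
At $t=0$ the error is zero. Since $\sqrt n\ge\sqrt k-\sqrt{\beta-1}$, this
proves \eqref{eq:scalar}, and Lemma~\ref{l:spectral} gives \eqref{eq:main}.
\qed

\begin{remark}
For $k\ge\beta$ the proof shows that \eqref{eq:main} also holds for
$r(t)=t^\beta\rho(t)$ and for the BURA in $\calR(k,k-\beta+1)$, the class used
in the experiments of \cite{HLMMV}. Simultaneous diagonalization of $K$ and $M$
in \eqref{eq:rho} gives $\rho(t)=\sum_{j=1}^nc_j/(t-d_j)$ with $c_j\ge0$ and
$d_j<0$. Hence for $r(t)=t^\beta\rho(t)$ we have
$$
\bfu_r=\sum_{j=1}^nc_j(\calA-d_j\calI)^{-1}\bff ,
$$
a nonnegative combination of the solutions of $n$ shifted SPD systems. We have
not studied the numerical stability of computing $c_j$ and $d_j$ in this way.
\end{remark}

\section{Concluding remarks}

We have proved the error estimate of \cite{HLMMV} for all $0<\alpha<1$, all
integers $\beta\ge1$ and all $k\ge1$, without using any of the results listed
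in A1--A3. The proof also shows where the exponent comes from. On the lines
$\operatorname{Im}w=\pm\pi/2$ the function $\cos(sw^2/\pi)$ grows at the same
rate as the weight $e^{sw}$, and it has $p$ zeros in $(0,\pi\sqrt{p/s}\,)$. This
produces the factor $e^{-\pi\sqrt{sp}}$, and the Ritz principle squares it.

The argument gives neither a lower bound nor Stahl's limiting constant. The
estimate of \cite{HLMMV} asserts neither of them.

\begin{thebibliography}{99}

\bibitem{Andersson}
J.-E. Andersson.
\newblock Best rational approximation to {M}arkov functions.
\newblock {\em J. Approx. Theory}, 76:219--232, 1994.

\bibitem{BBL}
B.~Beckermann, J.~Bisch, and R.~Luce.
\newblock On the rational approximation of {M}arkov functions, with
applications to the computation of {M}arkov functions of {T}oeplitz matrices.
\newblock arXiv:2106.05098, 2021.

\bibitem{Braess}
D.~Braess.
\newblock Rational approximation of {S}tieltjes functions by the
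{C}arath\'eodory--{F}ej\'er method.
\newblock {\em Constr. Approx.}, 3:43--50, 1987.

\bibitem{Ganelius76}
T.~Ganelius.
\newblock Rational approximation in the complex plane and on the line.
\newblock {\em Ann. Acad. Sci. Fenn. Ser. A I Math.}, 2:129--145, 1976.

\bibitem{Ganelius79}
T.~Ganelius.
\newblock Rational approximation to $x^\alpha$ on $[0,1]$.
\newblock {\em Anal. Math.}, 5:19--33, 1979.

\bibitem{Ganelius82}
T.~Ganelius.
\newblock Degree of rational approximation.
\newblock In {\em Lectures on Approximation and Value Distribution}. Presses de
l'Universit\'e de Montr\'eal, 1982.

\bibitem{HLMMV}
S.~Harizanov, R.~Lazarov, P.~Marinov, S.~Margenov, and Y.~Vutov.
\newblock Optimal solvers for linear systems with fractional powers of sparse
{SPD} matrices.
\newblock arXiv:1612.04846, 2016.

\bibitem{HHT}
A.~Herremans, D.~Huybrechs, and L.~N. Trefethen.
\newblock Resolution of singularities by rational functions.
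\newblock {\em SIAM J. Numer. Anal.}, 61:2580--2600, 2023.

\bibitem{JH}
A.~P. Jang and S.~Haber.
\newblock Numerical indefinite integration of functions with singularities.
\newblock {\em Math. Comp.}, 70:205--221, 2001.

\bibitem{Newman}
D.~J. Newman.
\newblock Rational approximation to $|x|$.
\newblock {\em Michigan Math. J.}, 11:11--14, 1964.

\bibitem{Pekarskii}
A.~A. Pekarskii.
\newblock Best uniform rational approximations of {M}arkov functions.
\newblock {\em Algebra i Analiz}, 7(2):121--132, 1995.

\bibitem{Stahl}
H.~R. Stahl.
\newblock Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
\newblock {\em Acta Math.}, 190(2):241--306, 2003.

\bibitem{TOS}
K.~Tanaka, T.~Okayama, and M.~Sugihara.
\newblock An optimal approximation formula for functions with singularities.
\newblock arXiv:1610.06844, 2016.

\bibitem{Vyacheslavov}
N.~S. Vyacheslavov.
\newblock On the approximation of $x^\alpha$ by rational functions.
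\newblock {\em Math. USSR Izv.}, 16:83--101, 1981.

\bibitem{XXYZ}
S.~Xiang, J.~Xiang, S.~Yang, and Y.~Zhong.
\newblock Lightning plus polynomial approximation: optimal root-exponential
convergence for singular functions in corner domains.
\newblock arXiv:2605.30796, 2026.

\bibitem{XYW}
S.~Xiang, S.~Yang, and Y.~Wu.
\newblock On the best convergence rates of lightning plus polynomial
approximations.
\newblock arXiv:2312.16116, 2023.

\end{thebibliography}

\end{document}
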